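\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\LK}{L_{\mathrm{kill}}}
\newcommand{\ts}{\widetilde{s}}
\newcommand{\tN}{\widetilde{N}}
\newcommand{\tu}{\widetilde{u}}
\newcommand{\tv}{\widetilde{v}}
\newcommand{\tm}{t_{\mathrm{meet}}^{\pi}}
\newcommand{\htm}[1]{\hat{t}_{\mathrm{meet}}^{\pi,(#1)}}
\newcommand{\EB}{\mathbf{E}}
\newcommand{\PB}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Interlacing for the diagonally killed generator]{Singular values of the diagonally killed generator: interlacing up to universal constants}
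\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The expected meeting time of two independent copies of a finite Markov chain is encoded in the singular value decomposition of the generator of the pair, killed on the diagonal. We ask how far the killing can move the singular values when it is not a small perturbation. Take singular values in the stationary scalar product and in increasing order. We prove that the $k$-th singular value of the killed generator lies, up to universal constant factors, between the $k$-th and the $k^*$-th singular value of the unkilled one, where $k^*$ is the $k$-th positive integer that is not a square. This holds for every chain with a positive invariant distribution, reversible or not, and both indices are best possible for every $k$. For irreducible aperiodic chains, we deduce that the inverse of the least killed singular value equals the expected meeting time from stationarity, up to a constant times the inverse singular gap of the pair. We also bound the error of all low-rank approximations of this meeting time in terms of the unkilled generator alone.
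\end{abstract}

\maketitle

\section{Introduction}

Let $P$ be a transition matrix on $[n]$, $n\ge2$, and let $\pi$ be an invariant distribution of $P$ with positive entries. Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z_{\ge0}$, consist of two independent chains driven by $P$. We write $\PB_{(i,j)}$ for the law of $Z$ started at $(i,j)$, and $\PB,\EB$ when $Z_0\sim\pi\otimes\pi$. The \textit{meeting time} and its stationary mean are
\begin{equation}
\tau:=\inf\{t\ge0: X_t=Y_t\},\qquad \tm:=\EB[\tau].
\end{equation}
Van Belle and Klimovsky \cite{BK24} expressed $\tm$ through the singular value decomposition (SVD) of the \textit{diagonally killed generator} $\LK$, which they compared with the \textit{generator of the pair} $L$:
\begin{equation}
\LK:=I-(P\otimes P)E,\qquad L:=I-P\otimes P.
\end{equation}
Here $E$ multiplies a function on $[n]^2$ by the indicator of $\{(i,j):i\ne j\}$. Their comparison is perturbative, so it needs $\LK-L$ to be small. This leaves a basic question. \textit{For an arbitrary chain, what do the singular values of $L$ say about those of $\LK$?}

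\subsection*{Outline of the article.}
Sections~\ref{sec:main}--\ref{sec:meeting} contain the results, and Section~\ref{sec:related} compares them with earlier work. The two halves of the interlacing theorem are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:examples} gives the extremal examples, and Section~\ref{sec:application} treats meeting times. Some open points are collected in Section~\ref{sec:discussion}.

\subsection{Interlacing for the diagonally killed generator}\label{sec:main}

As in the revised version \cite{BK26a} of \cite{BK24}, we let $P$ act on the real Hilbert space $\ell^2(\pi)$, and $L,\LK$ on $\ell^2(\pi\otimes\pi)$. Norms, adjoints and singular values refer to these scalar products. By Jensen's inequality, $P$ and $P\otimes P$ are contractions. Since the small singular values are the relevant ones, we list the singular values of an operator $A$ in \textit{increasing} order, $s_1(A)\le s_2(A)\le\dots$, and put
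\begin{equation}
s_k:=s_k(L),\qquad \ts_k:=s_k(\LK),\qquad k\in[n^2].
\end{equation}
All these numbers lie in $[0,2]$, and $s_1=0$. We call $s_2$ the \textit{singular gap} of the pair.

For $k\ge1$, let $r=r(k)$ be the integer nearest to $\sqrt k$. It is characterized by
\begin{equation}\label{eq:r}
r^2-r<k\le r^2+r .
\end{equation}
Define $k^*:=k+r(k)$. The numbers $k^*=2,3,5,6,7,8,10,\dots$ run through the positive integers that are not squares, and $k^*\le n^2$ exactly when $k\le n^2-n$. Our main result is the following.

\begin{theorem}[Interlacing up to universal constants]\label{thm:main}
For every transition matrix $P$ on $[n]$ with a positive invariant distribution $\pi$,
\begin{equation}\label{eq:main}
\frac{1}{3\sqrt3}\,s_k\;\le\;\ts_k\;\le\;10^5\,s_{k^*},\qquad 1\le k\le n^2-n .
\end{equation}
The lower bound holds for all $k\in[n^2]$.
\end{theorem}

Thus, up to constant factors, killing on the diagonal lowers no singular value, and the most it can do is to delete $s_1,s_4,s_9,\dots$ from the list. The constants have not been optimized. The indices, however, cannot be improved by even one place.

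\begin{proposition}[Both indices are optimal]\label{prop:optimal}
For every $k\ge1$,
\begin{equation}\label{eq:optimal}
\inf_P\frac{s_{k^*-1}}{\ts_k}=0\qquad\text{and}\qquad\inf_P\frac{\ts_k}{s_{k+1}}=0,
\end{equation}
where $P$ ranges over the irreducible, aperiodic, doubly stochastic matrices of all sizes $n$ with $n^2-n\ge k$.
\end{proposition}

The lower bound in \eqref{eq:main} is a special case of a statement that covers any way of killing a Markov chain.

\begin{proposition}[Killing preserves lower bounds on singular values]\label{prop:lower}
Let $\mu$ be a measure with full support on a finite set. Let $B$ and $K$ be matrices with $0\le K\le B$ entrywise and $\|B\|\le1$ on $\ell^2(\mu)$. Then, for every $k$,
\begin{equation}
s_k(I-K)\ge\frac{1}{3\sqrt3}\,s_k(I-B).
\end{equation}
\end{proposition}

The upper bound is specific to the diagonal. For $\eps>0$, let $N(\eps)$, $\tN(\eps)$ and $m(\eps)$ be the number of singular values in $[0,\eps]$ of $L$, $\LK$ and $I-P$, respectively. The next result says that the pair loses at most as many slow modes as a \textit{single} chain has.

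\begin{proposition}[Number of slow modes lost by killing]\label{prop:count}
In the setting of Theorem~\ref{thm:main}, for every $\eps>0$,
\begin{align}
\tN(648\eps)&\ge N(\eps)-m(63\eps),\label{eq:count1}\\
\tN(1296\eps)&\ge m(\eps)^2-m(\eps).\label{eq:count2}
\end{align}
\end{proposition}

\begin{remark}[Euclidean singular values]
The Euclidean singular values used in \cite{BK24} agree with ours when $\pi$ is uniform. In general they differ from ours by a factor of at most $\kappa:=\max_i\pi_i/\min_i\pi_i$ \cite[Remark~2.3]{BK26a}, so they satisfy \eqref{eq:main} with a loss of $\kappa^2$ in the constants.
\end{remark}

\subsection{What matrix perturbation theory gives}\label{sec:naive}

The operator $\LK-L=(P\otimes P)(I-E)$ has rank at most $n$. Weyl's inequalities therefore give
\begin{equation}\label{eq:weyl}
|\ts_k-s_k|\le\|(P\otimes P)(I-E)\|\qquad\text{and}\qquad s_{k-n}\le\ts_k\le s_{k+n},
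\end{equation}
whenever the indices are in range. Testing on the indicator of $(i,i)$ shows that the norm in \eqref{eq:weyl} is at least $P_{ii}^2$. For a lazy chain it is thus at least $1/4$, and the first bound does not resolve small singular values. The second bound involves a shift that grows with the state space, and it gives no lower bound for $k\le n$. In \eqref{eq:main}, the shifts $-n$ and $+n$ are replaced by $0$ and $r(k)$.

\begin{remark}[Positivity is needed]\label{rem:rotation}
Proposition~\ref{prop:lower} has no analogue for general contractions. Let $B$ be the rotation of $\mathbb R^2$ by a small angle $\alpha>0$, and let $K$ be $B$ with its second column set to zero. Then $s_1(I-B)=2\sin(\alpha/2)$. But $I-K$ has determinant $2\sin^2(\alpha/2)$ and norm at least $1$, so $s_1(I-K)\le2\sin^2(\alpha/2)$.
\end{remark}

\begin{remark}[A constant is needed]\label{rem:constant}
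For the deterministic flip on two states, $(s_k)=(0,0,2,2)$ and $(\ts_k)=(0,1,1,2)$, so $\ts_3=s_3/2$. In Proposition~\ref{prop:lower}, let $B$ be the directed $4$-cycle and obtain $K$ by setting the columns of two opposite vertices to zero. Then $s_2(I-B)=\sqrt2$, while $s_2(I-K)=(\sqrt5-1)/2$.
\end{remark}

\subsection{Meeting times without a smallness condition}\label{sec:meeting}

Let $P$ be irreducible and aperiodic, so that $\ts_1>0$ and $s_2>0$. Choose orthonormal bases $(\tu_j)$ and $(\tv_j)$ with $\LK\tv_j=\ts_j\tu_j$, and let $\one$ be the constant function. The \textit{rank-$k$ approximation} of \cite{BK24,BK26a} is
\begin{equation}\label{eq:rankk}
\htm{k}:=-1+\sum_{j=1}^k\frac{\langle\one,\tv_j\rangle\langle\tu_j,\one\rangle}{\ts_j}.
\end{equation}
It is exact for $k=n^2$, and its error is at most $1/\ts_{k+1}$ otherwise \cite[Theorem~3.1, Proposition~3.4]{BK26a}. This bound involves the killed spectrum, which is usually unknown. Interlacing removes that dependence, and the same method gains an additional factor. Write $\|\pi\|_2^2:=\sum_i\pi_i^2$.

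\begin{theorem}[Least singular value and rank-$k$ approximation]\label{thm:meeting}
Let $P$ be irreducible and aperiodic. Then
\begin{equation}\label{eq:least}
\max\Big\{\tm+1,\ \frac{10^{-5}}{s_2}\Big\}\le\frac1{\ts_1}\le\tm+1+\frac{14}{s_2},
\end{equation}
and, for $1\le k<n^2$,
\begin{equation}\label{eq:error}
\big|\htm{k}-\tm\big|\le\frac{3\sqrt3}{s_{k+1}}\min\Big\{1,\ \frac{8}{s_2(\tm+1)}\Big\}\le\frac{84\,\|\pi\|_2^2}{s_2\,s_{k+1}} .
\end{equation}
Along any sequence of such chains, $\ts_1/s_2\to0$ if and only if $s_2\tm\to\infty$. In that case,
\begin{equation}\label{eq:limits}
\ts_1/\ts_2\to0,\qquad \ts_1\tm\to1,\qquad \htm{1}/\tm\to1 .
\end{equation}
A sufficient condition is $\|\pi\|_2^2=o(s_2)$.
\end{theorem}

\begin{remark}
On regular graphs whose absolute spectral gap is bounded below, the rank-one approximation has \textit{additive} error $O(1/n)$, whatever the degree. For the lazy walk on the torus $(\mathbb Z/\ell\mathbb Z)^d$ with fixed $d\ge3$ and $n=\ell^d$, the gap $s_2$ is of order $n^{-2/d}$. Hence \eqref{eq:limits} holds there too, although $\|\LK-L\|/s_2\to\infty$.
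\end{remark}

\subsection{Related literature}\label{sec:related}

The closest work is \cite{BK24,BK26a}. The revised version expands the least singular triplet of $\LK$ and proves $\tm\sim\|\pi\|_2^{-2}$ under an ``overlap detectability'' condition. This condition asks that the killing be small compared with $s_2$, and it fails for all lazy chains. Theorem~\ref{thm:meeting} does not evaluate $\tm$. It validates the rank-one approximation in the whole range where the least singular value separates from the singular gap. For meeting times on Erd\H{o}s--R\'enyi graphs, see also \cite{BK26c,KPT26}, and for hitting times via the SVD of the unkilled generator, see \cite{BK26b}.

The singular gap of a non-reversible chain was introduced by Chatterjee \cite{Cha25}. Eberle and L\"orler \cite{EL26} showed, for Markov semigroups, that the inverse singular gap of two independent copies is equivalent to the relaxation time. With this interpretation of $1/s_2$, the bounds \eqref{eq:least} are a singular value counterpart of the estimates of Aldous and Brown \cite{AB92} for reversible chains.

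For reversible chains, Cauchy's theorem places the $k$-th eigenvalue of the off-diagonal principal submatrix of $L$ between $s_k$ and $s_{k+n}$; see \cite{FL14} for the role of interlacing in hitting time problems. For singular values of submatrices of general matrices, one has Thompson's inequalities \cite{Tho72}, and a version of Cauchy's theorem with an additive defect \cite[Corollary~8.3.1]{Bou23}. Semigroup domination has been used to transfer eigenvalue bounds between self-adjoint operators, see \cite{Fra09}. We are not aware of an earlier form of Proposition~\ref{prop:lower}, or of the upper bound in \eqref{eq:main}, even for reversible chains.

Several ingredients of the proofs are borrowed. Non-reversible chains sampled at geometric times appear, e.g., in \cite{Her23}. That antisymmetric functions do not feel collisions goes back to Karlin and McGregor \cite{KM59}. Step~1 of Lemma~\ref{lem:collapse} is a version of the Hoffmann-Ostenhof inequality \cite{HH77}. Counting dimensions by odd maps is the idea behind the Krasnoselskii genus, used for graph $p$-Laplacians in \cite{TH18}.

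\section{The lower bound: Domination of resolvents}\label{sec:lower}

In this section we prove Proposition~\ref{prop:lower}. Call a subspace $U$ \textit{$\eps$-slow} for an operator $A$ if $\|Au\|\le\eps\|u\|$ for all $u\in U$. By Theorem~\ref{thm:minmax}, we have $s_k(A)\le\eps$ if and only if $A$ has an $\eps$-slow subspace of dimension $k$.

Fix $\lambda>0$. Let $T$ be a random time, independent of everything else, with $\PB(T=t)=\lambda(1+\lambda)^{-t-1}$ for $t\ge0$. For a contraction $B$, define the invertible contraction
\begin{equation}\label{eq:resolvent}
R_B:=\big(I+\lambda^{-1}(I-B)\big)^{-1}=\sum_{t\ge0}\PB(T=t)\,B^t .
\end{equation}

\begin{lemma}\label{lem:resolvent}
Let $B$ be a contraction and $A:=I-B$. For every $u$,
\begin{gather}
\|u-R_Bu\|\le\lambda^{-1}\|Au\|,\label{eq:R1}\\
\|R_Bu\|^2+\lambda^{-2}\|AR_Bu\|^2\le\|u\|^2.\label{eq:R2}
\end{gather}
If $a\in(0,1]$ and $\|R_Bu\|\ge a\|u\|$ on a subspace $U$, then $R_BU$ is $\lambda\sqrt{a^{-2}-1}$-slow for $A$ and has the same dimension as $U$.
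\end{lemma}

\begin{proof}
The identity $I-R_B=\lambda^{-1}R_BA$ gives \eqref{eq:R1}. With $v:=R_Bu$, we have $u=v+\lambda^{-1}Av$ and $\langle v,Av\rangle\ge0$. Expanding $\|u\|^2$ gives \eqref{eq:R2}. For the last claim, insert $\|u\|\le\|v\|/a$ into \eqref{eq:R2}.
\end{proof}

The next lemma is where positivity enters.

\begin{lemma}\label{lem:domination}
Under the assumptions of Proposition~\ref{prop:lower}, $K$ is a contraction, and
\begin{equation}\label{eq:domination}
\|R_Bu\|\ge2\|R_Ku\|-\|u\|\qquad\text{for all }u\in\ell^2(\mu).
\end{equation}
\end{lemma}

\begin{proof}
If two matrices satisfy $|C|\le D$ entrywise, then $|Cu|\le D|u|$ pointwise, and so $\|C\|\le\|D\|$. In particular, $\|K\|\le1$. By \eqref{eq:resolvent}, $0\le R_K\le R_B$ entrywise. Hence $|2R_K-R_B|\le R_B$ entrywise, and $\|2R_K-R_B\|\le1$. The triangle inequality gives \eqref{eq:domination}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
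Let $\eps>s_k(I-K)$, and let $U$ be a $k$-dimensional $\eps$-slow subspace for $I-K$. Take $\lambda:=3\eps$. For $u\in U$ and $w:=R_K^{-1}u=u+\lambda^{-1}(I-K)u$,
\[
\|w\|\le\tfrac43\|u\|=\tfrac43\|R_Kw\| .
\]
By \eqref{eq:domination}, $\|R_Bw\|\ge\frac12\|w\|$ on the $k$-dimensional space $R_K^{-1}U$. Lemma~\ref{lem:resolvent} with $a=\frac12$ yields $s_k(I-B)\le\sqrt3\,\lambda=3\sqrt3\,\eps$. Now let $\eps\downarrow s_k(I-K)$.
\end{proof}

\section{The upper bound: From two chains to one}\label{sec:upper}

From now on, $B:=P\otimes P$ and $K:=BE$. With $\tau^+:=\inf\{t\ge1:X_t=Y_t\}\ge\tau$, the resolvents have the representations
\begin{equation}\label{eq:prob}
R_Bu(z)=\EB_z[u(Z_T)],\qquad R_Ku(z)=\EB_z[u(Z_T);\,\tau^+>T].
\end{equation}

The idea is as follows. A slow mode of the pair that is destroyed by the killing lives on pairs that meet before time $T$. The two chains of such a pair have almost the same law at time $T$, so the first coordinate almost determines the sign of the mode. This turns the mode into a slow mode of a single chain. The construction is not linear, but it is odd and continuous, which is enough to compare dimensions.

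For $u\in\ell^2(\pi\otimes\pi)$ with positive and negative parts $u_+,u_-\ge0$, define functions on $[n]$ by
\begin{equation}\label{eq:Phi}
f_\pm(i):=\Big(\sum_j\pi_j\,u_\pm(i,j)^2\Big)^{1/2},\qquad \Phi(u):=f_+-f_- .
\end{equation}
The map $\Phi\colon\ell^2(\pi\otimes\pi)\to\ell^2(\pi)$ is continuous and satisfies $\Phi(-u)=-\Phi(u)$.

\begin{lemma}\label{lem:collapse}
Let $\eps>0$ and $\lambda=36\eps$. Suppose that
\[
\|u\|=1,\qquad \|Lu\|\le\eps,\qquad \|R_Ku\|\le\tfrac1{18}.
\]
Then $f:=\Phi(u)$ satisfies $\|f\|\ge\frac13$ and $\|R_Pf\|\ge\frac12\|f\|$.
\end{lemma}

\begin{proof}
Write $\xi:=u(Z_0)$ and $\xi':=u(Z_T)$. By stationarity and \eqref{eq:R1},
\begin{equation}\label{eq:increment}
\EB[(\xi-\xi')^2]=2\langle u,u-R_Bu\rangle\le\frac{2\eps}{\lambda}=\frac1{18}.
\end{equation}

\textit{Step 1: $f$ varies slowly.} Condition on $T$ and on the whole path of $X$. Both $Y_0$ and $Y_T$ then have law $\pi$. So $f_\pm(X_0)$ and $f_\pm(X_T)$ are the conditional $L^2$-norms of $\xi_\pm$ and $\xi'_\pm$, and the triangle inequality for this norm gives
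\[
\EB\big[(f_\pm(X_0)-f_\pm(X_T))^2\big]\le\EB\big[(\xi_\pm-\xi'_\pm)^2\big].
\]
Since $(\xi_+-\xi'_+)^2+(\xi_--\xi'_-)^2\le(\xi-\xi')^2$, we obtain
\begin{equation}\label{eq:fslow}
\langle f,f-R_Pf\rangle=\tfrac12\EB\big[(f(X_0)-f(X_T))^2\big]\le\EB[(\xi-\xi')^2]\le\tfrac1{18}.
\end{equation}

\textit{Step 2: $f_+$ and $f_-$ overlap little.} Letting two independent chains move together once they have met shows that
\[
\|P^t(i,\cdot)-P^t(j,\cdot)\|_{\mathrm{TV}}\le\PB_{(i,j)}(\tau>t).
\]
The left-hand side is also the total variation distance between $P^t(i,\cdot)\otimes P^t(i,\cdot)$ and $P^t(i,\cdot)\otimes P^t(j,\cdot)$. Averaging over $T$, we get, for every $S\subseteq[n]^2$,
\begin{equation}\label{eq:coupling}
\PB_{(i,i)}(Z_T\in S)\le\PB_{(i,j)}(Z_T\in S)+\PB_{(i,j)}(\tau>T).
\end{equation}
Put
\[
p(i):=\PB_{(i,i)}(\xi'>0),\qquad h(i,j):=\PB_{(i,j)}(\xi\xi'\le0)+\PB_{(i,j)}(\tau>T).
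\]
If $u(i,j)>0$, then \eqref{eq:coupling} with $S=\{u\le0\}$ gives $h(i,j)\ge1-p(i)$. If $u(i,j)<0$, then \eqref{eq:coupling} with $S=\{u>0\}$ gives $h(i,j)\ge p(i)$. Hence, with $g:=\min\{f_+,f_-\}$,
\[
\sum_j\pi_j\,u(i,j)^2h(i,j)\ge(1-p(i))f_+(i)^2+p(i)f_-(i)^2\ge g(i)^2 .
\]
Summing against $\pi_i$ and using $\tau\le\tau^+$ yields
\begin{equation}\label{eq:g}
\|g\|^2\le\EB[\xi^2;\,\xi\xi'\le0]+\EB[\xi^2;\,\tau^+>T].
\end{equation}
On $\{\xi\xi'\le0\}$ we have $\xi^2\le(\xi-\xi')^2$, so the first term is at most $\frac1{18}$. For the second term, we use $\xi^2\le(\xi-\xi')^2+2\xi\xi'$ and \eqref{eq:prob}:
\[
\EB[\xi^2;\,\tau^+>T]\le\tfrac1{18}+2\langle u,R_Ku\rangle\le\tfrac3{18}.
\]
Thus $\|g\|^2\le\frac29$.

\textit{Step 3: Conclusion.} At each point, $(f_+,f_-)$ is the sum of $(g,g)$ and a vector of length $|f|$. Therefore $(f_+^2+f_-^2)^{1/2}\le|f|+\sqrt2\,g$. As $\|f_+\|^2+\|f_-\|^2=\|u\|^2=1$, this gives
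\[
\|f\|\ge1-\sqrt2\,\|g\|\ge\tfrac13 .
\]
So the right-hand side of \eqref{eq:fslow} is at most $\frac12\|f\|^2$. Hence $\langle f,R_Pf\rangle\ge\frac12\|f\|^2$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

A function $u$ on $[n]^2$ is \textit{symmetric} if $u(i,j)=u(j,i)$ for all $i,j$, and \textit{antisymmetric} if $u(i,j)=-u(j,i)$. These two subspaces are orthogonal, and both are invariant under $B$ and $K$.

\begin{lemma}\label{lem:survive}
Let $\eps>0$, and let $V$ be $\eps$-slow for $L$. Then $\LK$ has a $648\eps$-slow subspace $V'$ with
\[
\dim V'\ge\dim V-m(63\eps).
\]
If $V$ consists of symmetric functions, then so does $V'$.
\end{lemma}

\begin{proof}
Take $\lambda:=36\eps$. Diagonalizing the quadratic form $u\mapsto\|R_Ku\|^2$ on $V$, we get a decomposition $V=U\oplus U'$ with
\[
\|R_Ku\|\le\tfrac1{18}\|u\|\ \text{ on }U,\qquad \|R_Ku\|\ge\tfrac1{18}\|u\|\ \text{ on }U'.
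\]
By Lemma~\ref{lem:resolvent}, $V':=R_KU'$ has dimension $\dim V-\dim U$ and is $18\lambda$-slow for $\LK$, where $18\lambda=648\eps$. Moreover, $R_K$ preserves symmetry. It remains to prove $\dim U\le m(63\eps)$.

Let $W\subseteq\ell^2(\pi)$ be spanned by the right singular vectors of $R_P$ with singular value at least $\frac12$. By Lemma~\ref{lem:resolvent} with $a=\frac12$,
\[
\dim W\le m(36\sqrt3\,\eps)\le m(63\eps).
\]
Every non-zero $f\perp W$ satisfies $\|R_Pf\|<\frac12\|f\|$. So, by Lemma~\ref{lem:collapse}, the orthogonal projection of $\Phi(u)$ onto $W$ is non-zero for every unit vector $u\in U$. This defines a continuous odd map from the unit sphere of $U$ to $W\setminus\{0\}$. The Borsuk--Ulam theorem (Theorem~\ref{thm:BU}) gives $\dim U\le\dim W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Inequality \eqref{eq:count1} is Lemma~\ref{lem:survive} for a space $V$ of dimension $N(\eps)$.

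For $\delta>0$, let $W_\delta\subseteq\ell^2(\pi)$ be $\delta$-slow for $I-P$, of dimension $m(\delta)$. Since
\[
L=(I-P)\otimes I+P\otimes(I-P),
\]
the space $W_\delta\otimes W_\delta$ is $2\delta$-slow for $L$. Put $a:=m(\eps)$ and $b:=m(126\eps)$, so that $b\ge a\ge1$.

The symmetric functions in $W_\eps\otimes W_\eps$ form a space of dimension $a(a+1)/2$. By Lemma~\ref{lem:survive}, applied with $2\eps$, the operator $\LK$ has a $1296\eps$-slow space of symmetric functions of dimension at least $a(a+1)/2-b$.

The antisymmetric functions in $W_{126\eps}\otimes W_{126\eps}$ form a space of dimension $b(b-1)/2$. They vanish on the diagonal, so $\LK u=Lu$ for them. This space is therefore $252\eps$-slow for $\LK$.

The two spaces are orthogonal, and so are their images under $\LK$. Hence their sum is $1296\eps$-slow, and
\[
\tN(1296\eps)\ge\frac{a(a+1)}2+\frac{b(b-3)}2\ge\frac{a(a+1)}2+\frac{a(a-3)}2=a^2-a .
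\]
Here we used that $b\mapsto b(b-3)$ is non-decreasing on the positive integers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:lower} with $\mu=\pi\otimes\pi$.

For the upper bound, let $r:=r(k)$ and $\eps>s_{k^*}$, so that $N(\eps)\ge k+r$. If $m(63\eps)\le r$, then \eqref{eq:count1} gives $\tN(648\eps)\ge k$. If $m(63\eps)\ge r+1$, then \eqref{eq:count2} and \eqref{eq:r} give
\[
\tN(1296\cdot63\,\eps)\ge(r+1)r\ge k .
\]
Since $1296\cdot63=81648$, we have $\ts_k\le10^5\eps$ in both cases. Let $\eps\downarrow s_{k^*}$.
\end{proof}

\section{Extremal examples}\label{sec:examples}

Let $J_q$ be the $q\times q$ matrix with all entries equal to $1/q$.

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
We construct doubly stochastic matrices $P$ and take $\pi$ uniform. Replacing $P$ by $(1-\eta)P+\eta J_n$ makes it irreducible and aperiodic, and all singular values converge as $\eta\downarrow0$. So these two requirements can be ignored, provided that the denominators in \eqref{eq:optimal} are positive.

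\textit{First infimum.} Let $r:=r(k)$ and $\ell:=k-r^2+r\ge1$. Let $S$ be a permutation matrix with one cycle of length $\ell$ and $r-1$ further fixed points, and let $P:=S\otimes J_2$. Then $n=2(\ell+r-1)\ge r+1$, so $n^2-n\ge k$ by \eqref{eq:r}.

The communicating classes of $P\otimes P$ are all closed, and they correspond to the orbits of $S\otimes S$. Their number is
\[
\ell+2(r-1)+(r-1)^2=k+r-1,
\]
and exactly $r$ of them intersect the diagonal. Each class contributes one dimension to $\ker L$. A class avoiding the diagonal also contributes one dimension to $\ker\LK$. On each of the other classes the pair meets almost surely, so $K^t\to0$ there, and such a class contributes nothing. Thus $\dim\ker L=k^*-1$ and $\dim\ker\LK=k-1$. This means $s_{k^*-1}=0<\ts_k$.

\textit{Second infimum.} Let $S$ be the cyclic shift on $\mathbb Z/k\mathbb Z$, and let $P:=S\otimes J_q$ with $q\ge2$. The matrix $P\otimes P$ is normal. Its eigenvalues are $0$ and the $k$-th roots of unity, each root with multiplicity $k$. Hence $s_{k+1}$ is positive and does not depend on $q$.

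The kernel of $L$ has dimension $k$ and consists of the functions of the difference of the two cyclic coordinates. The diagonal fills a fraction $1/q$ of the set where this difference is zero. So, for $u\in\ker L$,
\[
\|\LK u\|=\|B(I-E)u\|\le\|(I-E)u\|\le q^{-1/2}\|u\| .
\]
Therefore $\ts_k\le q^{-1/2}$, and we let $q\to\infty$.
\end{proof}

\section{Application to meeting times}\label{sec:application}

In this section, $P$ is irreducible and aperiodic. Besides the singular values, we need to locate the least singular vectors. This is done by a Poincar\'e-type inequality in which the killed generator is measured against the \textit{unkilled} gap. Write $\Var(u):=\|u\|^2-\langle\one,u\rangle^2$.

\begin{lemma}\label{lem:poincare}
For every $u\in\ell^2(\pi\otimes\pi)$,
\[
\Var(u)\le\frac8{s_2}\|u\|\,\|\LK u\|\qquad\text{and}\qquad\Var(u)\le\frac8{s_2}\|u\|\,\|\LK^*u\| .
\]
\end{lemma}

\begin{proof}
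Take $\lambda:=s_2$. The operator $R_B$ fixes $\one$ and preserves $\one^\perp$. Since $L\one=0$, we have $\|Lv\|\ge s_2\|v\|$ on $\one^\perp$. So \eqref{eq:R2} gives $\|R_Bv\|^2\le\frac12\|v\|^2$ on $\one^\perp$. Consequently,
\[
\tfrac12\Var(u)\le\|u\|^2-\|R_Bu\|^2\le2\|u\|\big(\|u\|-\|R_Bu\|\big).
\]
By \eqref{eq:domination} and \eqref{eq:R1},
\[
\|u\|-\|R_Bu\|\le2\big(\|u\|-\|R_Ku\|\big)\le\frac2{s_2}\|\LK u\| .
\]
This proves the first inequality. The adjoint $B^*$ is the transition matrix of the time-reversed pair, $0\le K^*=EB^*\le B^*$ entrywise, and $s_2(L^*)=s_2$. So the same argument proves the second one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meeting}]
By stationarity, $\langle\one,K^t\one\rangle=\PB(\tau^+>t)=\PB(\tau\ge t)$. Summing over $t\ge0$ recovers the formula of \cite{BK24,BK26a}:
\begin{equation}\label{eq:formula}
\tm+1=\langle\one,\LK^{-1}\one\rangle=\sum_{j=1}^{n^2}\frac{a_jb_j}{\ts_j},\qquad a_j:=\langle\one,\tv_j\rangle,\quad b_j:=\langle\tu_j,\one\rangle .
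\end{equation}
In particular, $\tm+1\le1/\ts_1$. Together with Theorem~\ref{thm:main} for $k=1$, this is the lower bound in \eqref{eq:least}. A union bound gives $\PB(\tau\ge t)\ge1-t\|\pi\|_2^2$, so that
\begin{equation}\label{eq:trivial}
\tm+1\ge\int_0^\infty\big(1-t\|\pi\|_2^2\big)_+\,dt=\frac1{2\|\pi\|_2^2}.
\end{equation}

We have $\sum_ja_j^2=\sum_jb_j^2=1$ and $\|\LK\tv_1\|=\|\LK^*\tu_1\|=\ts_1$. By Lemma~\ref{lem:poincare},
\begin{equation}\label{eq:overlap}
\sum_{j\ge2}a_j^2=\Var(\tv_1)\le\frac{8\ts_1}{s_2},\qquad\sum_{j\ge2}b_j^2=\Var(\tu_1)\le\frac{8\ts_1}{s_2}.
\end{equation}
The Cauchy--Schwarz inequality and Theorem~\ref{thm:main} now give
\begin{equation}\label{eq:tail}
\big|\htm{k}-\tm\big|=\Big|\sum_{j>k}\frac{a_jb_j}{\ts_j}\Big|\le\frac{3\sqrt3}{s_{k+1}}\min\Big\{1,\frac{8\ts_1}{s_2}\Big\}.
\end{equation}
Using $\ts_1\le1/(\tm+1)$, then \eqref{eq:trivial} and $48\sqrt3<84$, we obtain \eqref{eq:error}.

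By \eqref{eq:overlap}, $|a_1b_1|\ge\min\{a_1^2,b_1^2\}\ge1-8\ts_1/s_2$. Combining this with \eqref{eq:formula} and with \eqref{eq:tail} for $k=1$, we find
\[
\frac1{\ts_1}-\frac8{s_2}\le\frac{|a_1b_1|}{\ts_1}\le\tm+1+\frac{3\sqrt3}{s_2}.
\]
As $8+3\sqrt3<14$, the upper bound in \eqref{eq:least} follows.

Finally, \eqref{eq:least} and $s_2\le2$ show that
\[
0\le s_2/\ts_1-s_2\tm\le16 .
\]
This proves the stated equivalence, and it shows that $\ts_1\tm\to1$ when $s_2\tm\to\infty$. The other two limits in \eqref{eq:limits} follow from $\ts_2\ge s_2/(3\sqrt3)$ and from \eqref{eq:error} with $k=1$. By \eqref{eq:trivial}, the condition $\|\pi\|_2^2=o(s_2)$ implies $s_2\tm\to\infty$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} and Proposition~\ref{prop:optimal} determine which single singular values of $L$ control $\ts_k$ uniformly over all chains. A bound $\ts_k\ge c\,s_j$ with $c>0$ holds exactly when $j\le k$, and a bound $\ts_k\le C s_j$ holds exactly when $j\ge k^*$. The lower bound uses only that killing removes paths. The upper bound uses that two chains which meet can be coupled, and this is what distinguishes the diagonal from other sets of $n$ pairs.

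We have not determined the best constants. For Proposition~\ref{prop:lower}, the best one lies between $1/(3\sqrt3)>0.19$ and $(\sqrt5-1)/(2\sqrt2)<0.44$, by Remark~\ref{rem:constant}. The constant $10^5$ is presumably far too large. We also do not know whether \eqref{eq:main} holds for Euclidean singular values with constants independent of $\pi$. Finally, it would be interesting to find the sequence that replaces the non-squares for three or more chains, killed when any two of them meet.

\section{Literature}

\begingroup
\renewcommand{\section}[2]{}

\endgroup

\appendix
\section{}

We use two classical results about finite-dimensional real Hilbert spaces.

\begin{theorem}[{Courant--Fischer, see \cite[Section~3.1]{HJ91}}]\label{thm:minmax}
For a linear operator $A$ with singular values in increasing order,
\[
s_k(A)=\min_{\dim U=k}\ \max_{u\in U,\ \|u\|=1}\|Au\| .
\]
\end{theorem}

\begin{theorem}[{Borsuk--Ulam, see \cite[Theorem~2.1.1]{Mat03}}]\label{thm:BU}
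If there is a continuous map $F$ from the unit sphere of $U$ to $W\setminus\{0\}$ with $F(-u)=-F(u)$ for all $u$, then $\dim U\le\dim W$.
\end{theorem}

\end{document}
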